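\documentclass[12pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm,graphicx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Deg}{Deg}

\begin{document}

\title[Chain Projections and Means]{Chain Projections, Means, and Leray--Schauder Theory without Local Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every locally connected continuum with a mean, that is, a continuous, idempotent and cyclically symmetric operation of $n\geq 2$ variables, has the fixed point property. Neither finite dimension nor contractibility is assumed. The theorem extends to compact maps of connected Tychonoff spaces with a mean in which small compact sets lie in small continua. Convex subsets of Hausdorff topological vector spaces are of this type, so we recover Cauty's solution of Schauder's problem as a special case, with a short independent proof. The method replaces the Leray--Schauder projection, which need not exist, by a projection acting on chains modulo a prime. In every Hausdorff topological vector space it gives, for compact perturbations of the identity, a degree with values in $\prod_p\F_p$ extending the Leray--Schauder degree, Borsuk's antipodal theorem, and invariance of domain.
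\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Equations of the form $x=T(x)+f$, with $T$ a compact nonlinear operator, are usually studied by reduction to finite dimensions. One composes $T$ with a projection of finite dimensional range, solves the projected equation, and passes to the limit. In a Banach space a suitable nonlinear projection is always available \cite{LS}: on a compact set, one averages the points of a fine net by a partition of unity. Zappala \cite{Zap} based a universal approximation theorem for operator learning on these maps, and he studied projected equations under the assumption that a topological index is nonzero.

The Leray--Schauder projection depends on local convexity, since the number of points being averaged grows as the net is refined. The difficulty disappears on compact sets of finite covering dimension, which is the setting of the non-locally convex results in \cite{ZapTVS}. In general it cannot be avoided. Following Klee \cite{Klee}, a space is called admissible if its identity can be approximated on each compact set by continuous maps of finite dimensional range. Cauty \cite{Cauty94} constructed a $\sigma$-compact metric linear space which is not an absolute retract, and by \cite{Dob} such a space is not admissible.

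We ask what structure the existence theory really needs. We show that, besides local connectedness, it is enough to be able to average a \emph{fixed} number of points, for instance two, in a symmetric way. Such an operation is called a mean. Our results are the following.
\begin{itemize}
\item Every locally connected continuum with a mean has the fixed point property (Corollary~\ref{cor:continuum}). Here a continuum is a nonempty compact connected Hausdorff space.
\item More generally, let $X$ be a connected Tychonoff space with a mean, in which small compact sets lie in small continua (Hypothesis~\ref{hyp:mean}). Then every compact map $X\to X$ has a fixed point (Theorem~\ref{thm:fixed}). There is also a set-valued version (Theorem~\ref{thm:setvalued}).
\item In every Hausdorff topological vector space, compact perturbations of the identity have a degree with values in $\prod_p\F_p\supset\Z$. It is computed by finite dimensional projected problems, and it equals the Leray--Schauder degree in the locally convex case. Borsuk's antipodal theorem and invariance of domain hold for these maps (Theorems~\ref{thm:degree}, \ref{thm:Borsuk} and~\ref{thm:domain}).
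\end{itemize}

Table~\ref{tab:results} places these statements among earlier ones.

\begin{table}[ht]
\resizebox{\textwidth}{!}{\begin{tabular}{||c|c|c||}
\hline
Spaces & Conclusions & Reference\\
\hline
Banach, locally convex & Fixed points, degree & \cite{Sch,LS,Tyc,Nag}\\
\hline
Admissible vector spaces & Fixed points, degree & \cite{Klee,Kab}\\
\hline
Convex sets without local convexity & Fixed points, Lefschetz theory & \cite{Cauty01,Cauty05,Cauty17}\\
\hline
Continua with a mean & Restrictions on cohomology & \cite{Sig}\\
\hline
Locally connected continua with a mean & Fixed points & Section~\ref{sec:fixed}\\
\hline
Hausdorff vector spaces & Degree in $\prod_p\F_p$, Borsuk, invariance of domain & Section~\ref{sec:tvs}\\
\hline
\end{tabular}}
\caption{Classes of spaces and results available for them. All fixed point and degree statements concern compact maps.}
\label{tab:results}
\end{table}

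The closest work is that of Cauty. The fixed point theorem for convex sets without local convexity is Schauder's Problem~54 in the Scottish Book. Cauty published a solution in \cite{Cauty01}. A gap was later found in that argument, and he gave another one through his theory of algebraic absolute neighborhood retracts, which also includes a fixed point index and applies to locally equiconnected spaces; see \cite{Cauty05,Cauty09,Cauty17}. We therefore do not claim the convex case of Theorem~\ref{thm:fixed} as a new statement, although our proof uses none of these results. Convex sets and locally equiconnected spaces are locally contractible, while the spaces considered here need not be (Remark~\ref{rmk:scope}).

Spaces with a mean were studied by Aumann \cite{Aum} and Eckmann \cite{Eck}, and the acyclicity properties of compact means are due to Sigmon \cite{Sig}. Acyclicity alone does not give fixed points. We are not aware of an earlier proof of Corollary~\ref{cor:continuum}, or of Borsuk's theorem and invariance of domain in arbitrary Hausdorff topological vector spaces.

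The passage from small realizations of complexes by chains to fixed points goes back to Lefschetz \cite{Lef} and Begle \cite{Beg}, and it is also the basis of \cite{Cauty05}. The definition of an index by a local trace goes back to O'Neill \cite{ONe}. The difficulty is to realize simplices of all dimensions with one bound on their size, since filling them one dimension at a time loses control at each step. Our contribution is the following way around it. A mean forces the mod $p$ homology near a compact set to die in a slightly larger neighborhood, in all sufficiently large degrees \emph{simultaneously}. The simplices of large dimension can then be filled in a number of steps which is fixed before the complex is chosen.

Section~\ref{sec:means} contains the vanishing theorem, and Section~\ref{sec:projections} the construction of the projections. Fixed point theorems are proved in Section~\ref{sec:fixed}. Section~\ref{sec:index} treats the index and the projected equations, and Section~\ref{sec:tvs} specializes to vector spaces. Section~\ref{sec:future} lists some questions that we do not settle.

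\section{Means and Homology in Large Degrees}\label{sec:means}

\begin{definition}
Let $n\geq2$. An \emph{$n$-mean} on a space $X$ is a continuous map $m:X^n\to X$ such that
\[
m(x,\dots,x)=x,\qquad m(x_1,\dots,x_n)=m(x_2,\dots,x_n,x_1).
\]
\end{definition}

Invariance under all permutations is usually required, but we do not need it. If a prime $p$ divides $n$, we obtain a $p$-mean by repeating the block $(x_1,\dots,x_p)$ exactly $n/p$ times. It is therefore enough to consider primes.

\begin{hypothesis}\label{hyp:mean}
The space $X$ is nonempty and Tychonoff, $p$ is a prime, and the following hold.
\begin{enumerate}
\item $X$ has a $p$-mean $m$.
\item Every neighborhood $O$ of a point $x$ contains a neighborhood $O'$ of $x$ such that each compact subset of $O'$ lies in a continuum contained in $O$.
\end{enumerate}
\end{hypothesis}

\begin{remark}\label{rmk:examples}
A nonempty convex subset of a Hausdorff topological vector space satisfies the hypothesis for every $p$. For (1) use the arithmetic mean. For (2) use a balanced neighborhood, and join the compact set to $x$ by segments.

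Condition (2) holds in every locally compact, locally connected Hausdorff space: take $O'$ connected, with compact closure in $O$. It also holds in every locally path connected metric space, and hence in every locally connected complete metric space. Indeed, let $O'$ be open and path connected, and let $A\subset O'$ be compact. Take finite $2^{-k}$-nets of $A$, connect the first one by paths in $O'$, and join each point of each later net to the preceding net by a path in $O'$. The diameters of the paths can be made to tend to zero, and their union with $A$ is then a continuum.
\end{remark}

All coefficients are in the field $\F_p$. For a compact Hausdorff space $A$, let $C^*(A)$ be the Alexander--Spanier complex. Thus $C^n(A)$ consists of all functions $A^{n+1}\to\F_p$, modulo those vanishing near the diagonal. Its cohomology $H^*(A)$ is \v Cech cohomology. We use the continuity and excision properties of this theory and the Vietoris--Begle theorem, see \cite[Chapter~6]{Spa}.

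Let $C_*(A)$ be the dual complex, so that $H_n(A)$ is the dual of $H^n(A)$. Restriction of cochains is surjective, so $C_*(A)\subset C_*(B)$ when $A\subset B$. For a Hausdorff space $Y$, let $C_*(Y)$ be the union of the complexes $C_*(A)$ over compact $A\subset Y$, and let $H_*(Y)$ be its homology. A point defines a $0$-chain by evaluation. Evaluation on the constant function $1$ is the augmentation, and $\tilde H_*$ denotes reduced homology. A nonempty space is \emph{acyclic} if $\tilde H_*=0$.

Let $G=\Z/p$ and $\Lambda=H^*(BG)$. For a compact $G$-space $Y$ we set $H^k_G(Y)=H^k(Y\times_GS^{2r+1})$, with $r$ large compared with $k$, and similarly for pairs. The group $G$ acts cyclically on $A^p$. Restriction to the diagonal is a map
\[
\Delta^*:H^*_G(A^p)\longrightarrow\Lambda\otimes H^*(A).
\]

We recall Steenrod's description of this map for a finite polyhedron $A$ \cite[Chapters~VII and~VIII]{SE}. Fix a homogeneous basis of $H^*(A)$.
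\begin{itemize}
\item Every class in $H^*_G(A^p)$ is the sum of a transfer, which is killed by $\Delta^*$, and a combination $\sum_xa_xP(x)$. Here $x$ runs through the basis, $a_x\in\Lambda$, and the external power $P(x)$ has degree $p\deg x$.
\item If $\deg x=q$, then $\Delta^*P(x)$ equals $c_q\otimes x$ plus terms in $\Lambda\otimes H^{>q}(A)$. The class $c_q$ is a nonzero multiple of a power of the polynomial generator of $\Lambda$, so it is not a zero divisor.
\end{itemize}

\begin{lemma}\label{lem:Steenrod}
Let $A$ be a compact Hausdorff space and let $w\in H^k_G(A^p)$. If the component of $\Delta^*w$ in $\Lambda\otimes H^q(A)$ vanishes for every $q\leq k/p$, then $\Delta^*w=0$.
\end{lemma}

\begin{proof}
Suppose first that $A$ is a finite polyhedron, and decompose $w$ as above. Only classes $x$ with $p\deg x\leq k$ occur. If some $a_x$ is nonzero, let $q$ be the least degree of such an $x$. The component of $\Delta^*w$ in $\Lambda\otimes H^q(A)$ is then $\sum_{\deg x=q}a_xc_q\otimes x\neq0$, contrary to the assumption. Hence $w$ is a transfer and $\Delta^*w=0$.

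A general $A$ is an inverse limit of finite polyhedra \cite[Chapter~X]{ES}. By continuity, $w$ comes from some stage of the system, and the finitely many components in question vanish at a later stage. The first case applies at that stage.
\end{proof}

The next theorem is the only place where the symmetry of the mean is used. Its proof is a localization argument of the kind familiar from the theory of periodic maps \cite{CF}.

\begin{theorem}\label{thm:vanishing}
Let $m$ be a $p$-mean on a Hausdorff space $X$, let $A\subset X$ be compact, and let $g:A\to\R^D$ be continuous, where $D\geq0$. Put
\[
S=\{(x_1,\dots,x_p)\in A^p:\ g(x_1)=\dots=g(x_p)\},\qquad B=m(S)\supset A.
\]
Then the maps $H^n(B)\to H^n(A)$ and $H_n(A)\to H_n(B)$ are zero for every $n>D$.
\end{theorem}

\begin{proof}
Let $W$ be the orthogonal complement of the diagonal in $(\R^D)^p$. It is a representation of $G$ of dimension $(p-1)D$ without trivial summands. It is therefore orientable over $\F_p$, and its Euler class $e\in\Lambda$ is nonzero. For $D=0$ we have $e=1$. Let $\gamma:A^p\to W$ send $(x_1,\dots,x_p)$ to the projection of $(g(x_1),\dots,g(x_p))$. This map is equivariant, and its zero set is $S$.

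Let $u\in H^n(B)$. Since $m$ is $G$-invariant, $u$ pulls back to a class in $H^n_G(S)$, whose restriction to the diagonal is $1\otimes u|_A$. By continuity, this class extends to a class $v$ on $\{|\gamma|\leq\eta\}$ for some $\eta>0$. Multiply the pullback of the Thom class of $W$ by $v$. The product lies in
\[
H_G^k\big(\{|\gamma|\leq\eta\},\{|\gamma|=\eta\}\big)\cong H_G^k\big(A^p,\{|\gamma|\geq\eta\}\big),
\]
where $k=n+(p-1)D$. Let $w$ be its image in $H^k_G(A^p)$. Since $\gamma$ vanishes on the diagonal,
\[
\Delta^*w=e\otimes u|_A\in\Lambda\otimes H^n(A).
\]
If $n>D$, then $n>k/p$, and Lemma~\ref{lem:Steenrod} gives $u|_A=0$. The statement on homology follows by duality.
\end{proof}

\begin{remark}
For $p=2$ there is a picture behind the theorem, which is not needed in the sequel. The fibers of a generic map from a closed $n$-manifold to $\R^{n-1}$ are, apart from singular ones, unions of circles. The unordered pairs of points of a circle form a M\"obius band whose boundary is the circle. Applying the mean to these bands fills the manifold modulo $2$.
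\end{remark}

\begin{corollary}\label{cor:vanishing}
Under Hypothesis~\ref{hyp:mean}, the following hold.
\begin{enumerate}
\item[(a)] Every open neighborhood $O$ of a point contains an open neighborhood $O'$ of that point such that $\tilde H_n(O')\to\tilde H_n(O)$ is zero for all $n$.
\item[(b)] For every open neighborhood $O$ of a compact set $K$, there are an integer $r$ and an open set $O'$, with $K\subset O'\subset O$, such that $H_n(O')\to H_n(O)$ is zero for all $n\geq r$.
\item[(c)] If $X$ is connected, then it is acyclic.
\item[(d)] Every continuum $A\subset X$ with $m(A^p)\subset A$ is acyclic.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), choose $O'$ as in condition (2) and so small that $m((O')^p)\subset O$. Condition (2) handles $n=0$, and Theorem~\ref{thm:vanishing} with $D=0$ handles $n\geq1$. The case $D=0$ also gives (d), and it gives (c) in positive degrees.

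For (c) in degree zero, note that the relation of lying in a common continuum is an equivalence relation with open classes, so it has only one class. Every compact set is covered by finitely many continua by (2), and therefore lies in a single continuum.

For (b), cover $K$ by finitely many sets $V_i=\{g_i>0\}$, $1\leq i\leq D$, where $g_i:X\to[0,1]$ is continuous and $m(V_i^p)\subset O$. Let $O'=\bigcup_iV_i$ and $g=(g_1,\dots,g_D)$. Points of $O'$ with the same value of $g$ lie in a common $V_i$. So, for each compact $A\subset O'$, the set $B$ of Theorem~\ref{thm:vanishing} is contained in $O$. We can take $r=D+1$.
\end{proof}

\section{Chain Projections on Spaces with a Mean}\label{sec:projections}

Throughout this section $X$ satisfies Hypothesis~\ref{hyp:mean}, and $K\subset X$ is compact. By a pseudometric we mean a continuous pseudometric on $X$. These form a directed set, closed under multiplication by positive constants. Open balls are denoted by $B_d(x,t)$.

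We use the following form of the Lebesgue covering lemma. If a family of open sets covers $K$, there is a pseudometric $d$ such that each ball $B_d(x,1)$, $x\in K$, lies in a member of the family. To see this, take finitely many continuous functions $g_i$, each vanishing outside a member, such that the sets $\{g_i>1\}$ cover $K$. Then set $d(x,y)=\max_i|g_i(x)-g_i(y)|$.

Let $L$ be a finite regular cell complex, with cellular chain complex $C_*(L)$. Only simplicial complexes and their products with $[0,1]$ will be needed. A cell counts as one of its own faces.

\begin{definition}
Let $L_0\subset L$ be a subcomplex containing all the vertices. A \emph{realization} of $L_0$ is a chain map $\phi:C_*(L_0)\to C_*(X)$ together with compact sets $A_c\subset X$, one for each cell $c$ of $L_0$, called \emph{carriers}. We require that $\phi(c)\in C_*(A_c)$, that $A_e\subset A_c$ when $e$ is a face of $c$, and that each vertex is sent to a point of $K$, which is also its carrier.

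The realization is \emph{$d$-small} in $L$ if, for every cell $c$ of $L$, the union of the carriers of the faces of $c$ that belong to $L_0$ has $d$-diameter less than $1$.
\end{definition}

Over a field, cells of many dimensions can be filled in one step.

\begin{lemma}\label{lem:extension}
Let $\mathcal B\subset\mathcal A$ be finite dimensional chain complexes over a field, with $\mathcal B_n=\mathcal A_n$ for $n\leq r$. Let $\mathcal V'\subset\mathcal V$ be chain complexes such that $H_n(\mathcal V')\to H_n(\mathcal V)$ is zero for all $n\geq r$. Then every chain map $\phi:\mathcal B\to\mathcal V'$ extends to a chain map $\mathcal A\to\mathcal V$.
\end{lemma}

\begin{proof}
The complex $\mathcal A/\mathcal B$ has a homogeneous basis consisting of pairs $\bar a_i,\partial\bar a_i$ and of further cycles $\bar z_j$. Lift $\bar a_i$ and $\bar z_j$ to $a_i,z_j\in\mathcal A$. Then the elements $a_i,\partial a_i,z_j$ form a basis of a complement of $\mathcal B$. Set $\phi(a_i)=\phi(\partial a_i)=0$. Each $\partial z_j$ is a cycle of $\mathcal B$ of degree at least $r$. Hence $\phi(\partial z_j)$ is the boundary of a chain of $\mathcal V$, which we take as $\phi(z_j)$.
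\end{proof}

\begin{theorem}\label{thm:realization}
For every pseudometric $d$ there is a pseudometric $d'\geq d$ with the following property. For every pair $L_0\subset L$ as above, of any dimension, every $d'$-small realization of $L_0$ extends to a $d$-small realization of $L$.
\end{theorem}

\begin{proof}
\emph{Step 1: bounded dimension.} We claim that, given a pseudometric $\rho$ and an integer $r$, there is $\rho'$ such that every $\rho'$-small realization of $L_0$ extends to a $\rho$-small realization of $L_0\cup L^{(r)}$. By iteration, it is enough to add the $(j+1)$-cells when $L_0$ contains the $j$-skeleton.

By Corollary~\ref{cor:vanishing}(a), we can cover $K$ by open sets $O'$, each contained in an open set $O$ of $\rho$-diameter less than $1/3$, such that $\tilde H_*(O')\to\tilde H_*(O)$ is zero. Choose $\rho'\geq3\rho$ so that every ball $B_{\rho'}(x,1)$, $x\in K$, lies in some $O'$. Let $e$ be a $(j+1)$-cell outside $L_0$. The carriers of its proper faces lie in one set $O'$, and $\phi(\partial e)$ is a reduced cycle there. Let $\phi(e)$ be a chain in $O$ with this boundary. Let $A_e\subset O$ be a compact set which carries it and contains the carriers of the proper faces of $e$.

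For any cell $c$ of $L$, the old union of carriers has $\rho$-diameter less than $1/3$. Each new carrier of a face of $c$ meets this union and has $\rho$-diameter less than $1/3$. The extension is therefore $\rho$-small.

\emph{Step 2: choices independent of $L$.} Choose compact sets $K_1,\dots,K_M\subset K$ whose relative interiors cover $K$, and open sets $O_{\{i\}}\supset K_i$ of $d$-diameter less than $1$. We consider the nonempty sets $I\subset\{1,\dots,M\}$ for which $K_I=\bigcap_{i\in I}K_i$ is nonempty. By increasing induction on $|I|$ we define open sets $O_I\supset O'_I\supset K_I$. For $|I|\geq2$, put
\[
O_I=\bigcap_{\emptyset\neq J\subsetneq I}O'_J.
\]
For every $I$, let $O'_I$ be given by Corollary~\ref{cor:vanishing}(b) for $K_I\subset O_I$. As there are finitely many sets $I$, there is one integer $r\geq1$ such that
\begin{equation}\label{eqn:high}
H_n(O'_I)\longrightarrow H_n(O_I)\ \text{ is zero for all $I$ and all $n\geq r$.}
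\end{equation}
Choose $\rho\geq d$ such that $B_\rho(x,1)\subset O'_I$ for all $I$ and all $x\in K_I$, and such that every subset of $K$ of $\rho$-diameter less than $1$ lies in some $K_i$. Let $d'\geq\rho$ be given by Step~1 for $\rho$ and $r$.

\emph{Step 3: all remaining dimensions.} Extend a given $d'$-small realization to a $\rho$-small realization of $L_1=L_0\cup L^{(r)}$. For a cell $c$ of $L$, let $I(c)$ be the set of indices $i$ such that all the vertices of $c$ are sent into $K_i$. It is nonempty by the choice of $\rho$. The cells with $I(c)\supset I$ form a subcomplex $L_I$.

We extend the realization over $L_I$, with carriers in $O_I$, by decreasing induction on $|I|$. When we reach $I$, the part of $L_I$ already realized is
\[
L'_I=(L_1\cap L_I)\cup\bigcup_{J\supsetneq I}L_J.
\]
Its carriers lie in $O'_I$. For $L_1\cap L_I$ this follows from the choice of $\rho$, and for $L_J$ from the inclusion $O_J\subset O'_I$. Since $L'_I$ contains the $r$-skeleton of $L_I$, Lemma~\ref{lem:extension} and \eqref{eqn:high} extend $\phi$ to a chain map $C_*(L_I)\to C_*(O_I)$. We choose compact carriers in $O_I$ for the new cells, in order of increasing dimension, so that each contains the carriers of its faces. The new cells satisfy $I(c)=I$, so the extensions for different sets $I$ do not conflict.

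At the end every carrier lies in some $O_{\{i\}}$, and the realization is $d$-small.
\end{proof}

We now go in the opposite direction, from a compact space $A$ to a finite simplicial complex $N$. Simplices are identified with their sets of vertices. A \emph{labelling} is a function $\lambda$ from $A$ to the vertices of $N$ such that each point has a neighborhood which is mapped into a simplex. It need not be continuous. For an alternating cochain $c$ of $N$, the expression $c(\lambda x_0,\dots,\lambda x_n)$ is defined near the diagonal. This gives a cochain map, and by duality an augmentation preserving chain map
\[
\lambda_*:C_*(A)\longrightarrow C_*(N).
\]
It is natural with respect to continuous maps and simplicial maps. Its values involve only vertices in $\lambda(A)$.

Two labellings $\lambda,\lambda'$ are \emph{contiguous} if each point has a neighborhood $V$ such that $\lambda(V)\cup\lambda'(V)$ is a simplex. In this case the prism formula
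\[
\sum_i(-1)^ic(\lambda x_0,\dots,\lambda x_i,\lambda'x_i,\dots,\lambda'x_n)
\]
gives a natural chain homotopy between $\lambda_*$ and $\lambda'_*$. Its values involve only vertices in $\lambda(A)\cup\lambda'(A)$.

\begin{definition}
A \emph{$d$-small chain projection} on $K$ is a triple $P=(N,\ell,\phi)$. Here $N$ is a finite simplicial complex whose vertices are points of $K$, the map $\ell$ is a labelling of $K$ in $N$ with $d(x,\ell x)<1$ for all $x\in K$, and $\phi$ is a $d$-small realization of $N$ which sends each vertex to itself.
\end{definition}

The composition $\phi\ell_*$ takes the place of the Leray--Schauder projection. In the language of operator learning, $\ell_*$ is the encoder and $\phi$ is the decoder. A statement holds for all \emph{sufficiently fine} chain projections if there is a $d$ such that it holds for all $d$-small ones.

\begin{corollary}\label{cor:projection}
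For every pseudometric $d$ there is a $d$-small chain projection on $K$.
\end{corollary}

\begin{proof}
Let $d'$ be as in Theorem~\ref{thm:realization}. Choose a finite set $Z\subset K$ and a map $\ell:K\to Z$ with $d'(x,\ell x)<1/4$ for all $x$. Let $N$ consist of the nonempty subsets of $Z$ of $d'$-diameter less than $1$. Then $\ell$ maps $K\cap B_{d'}(x,1/4)$ into a simplex, so it is a labelling. The inclusion of the vertices is a $d'$-small realization, and the theorem extends it.
\end{proof}

\begin{remark}\label{rmk:variants}
The only properties of the complexes $C_*(O)$ used in the construction are (a) and (b) of Corollary~\ref{cor:vanishing}. We record three variants.

(i) Let $X$ be convex, with the arithmetic mean. Then (a) and (b) remain true if one uses only chains carried by compact subsets of finite dimensional subspaces, because means and segments do not leave a subspace. Hence all the carriers of $P$ can be taken in one finite dimensional subspace.

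(ii) Let $\Gamma$ be Hausdorff, and let $\pi:\Gamma\to X$ be a continuous map with acyclic fibers such that preimages of compact sets are compact. By the Vietoris--Begle theorem, $H_*(\pi^{-1}O)\to H_*(O)$ is an isomorphism for every open $O$. The construction therefore applies to the complexes $C_*(\pi^{-1}O)$, with each vertex sent to a point of its fiber. It gives an augmentation preserving chain map $\phi:C_*(N)\to C_*(\Gamma)$ with $\phi(\sigma)\in C_*(\pi^{-1}A_\sigma)$, where $A_\sigma\supset\sigma$ has $d$-diameter less than $1$.

(iii) Let $X$ be a vector space, and suppose that $K=-K$ and $0\notin K$. Then $P$ can be chosen to commute with $x\mapsto-x$, with $\sigma\neq-\sigma$ for every simplex. For this, take all covers, pseudometrics and nets symmetric, and take $\ell$ odd. Require also that $K_i\cap(-K_i)=\emptyset$ and that $d'(x,-x)\geq1$ on $K$. The involution then acts freely on the simplices and on the index sets $I$. In Steps~1--3, make each choice for one member of an orbit and transport it to the other.
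\end{remark}

\section{Fixed Points on Spaces with a Mean}\label{sec:fixed}

A map is \emph{compact} if it is continuous and its image lies in a compact set. We first record that approximate fixed points lie near true ones.

\begin{lemma}\label{lem:approximate}
Let $X$ be Tychonoff, let $K\subset X$ be compact, and let $\Gamma\subset X\times K$ be closed. Let $\mathcal G$ be a family of open sets covering $\{z:(z,z)\in\Gamma\}$. Then there is a pseudometric $d$ such that, whenever $(x,y)\in\Gamma$ and $d(x,y)\leq10$, the ball $B_d(x,10)$ lies in a member of $\mathcal G$. In particular, if $\Gamma$ misses the diagonal, there is a $d$ with $d>10$ on $\Gamma$.
\end{lemma}

\begin{proof}
Otherwise, choose a violating pair $(x_d,y_d)$ for every $d$. Along a subnet, $y_d$ converges to some $z\in K$. For any fixed pseudometric $\rho$ we have $\rho(x_d,y_d)\to0$, so $x_d\to z$ as well. Hence $(z,z)\in\Gamma$, and some ball $B_\rho(z,1)$ lies in a member of $\mathcal G$. This ball contains $B_d(x_d,10)$ as soon as $d\geq20\rho$ and $\rho(x_d,z)<1/2$, a contradiction. The last assertion is the case $\mathcal G=\emptyset$.
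\end{proof}

For a degree preserving linear map $\psi$ of $C_*(N)$, we write
\[
\str\psi=\sum_n(-1)^n\operatorname{tr}\big(\psi|_{C_n(N)}\big)\in\F_p.
\]

\begin{theorem}\label{thm:fixed}
Let $X$ be a connected space satisfying Hypothesis~\ref{hyp:mean}. Then every compact map $T:X\to X$ has a fixed point.
\end{theorem}

\begin{proof}
Let $K$ be a compact set containing $T(X)$, and let $d$ be any pseudometric. Take a $d$-small chain projection $(N,\ell,\phi)$ on $K$, and consider the chain map
\[
\psi:\ C_*(N)\xrightarrow{\ \phi\ }C_*(X)\xrightarrow{\ T_*\ }C_*(K)\xrightarrow{\ \ell_*\ }C_*(N).
\]
It preserves the augmentation, and $X$ is acyclic by Corollary~\ref{cor:vanishing}(c). So $\psi$ is zero on reduced homology, and the Hopf trace formula gives $\str\psi=1$.

It follows that some simplex $\sigma$ occurs in $\psi(\sigma)$ with a nonzero coefficient. Then there is $x\in A_\sigma$ such that $\ell(Tx)$ is a vertex of $\sigma$, and hence $d(x,Tx)<2$. Since $d$ is arbitrary, Lemma~\ref{lem:approximate} shows that the graph of $T$ meets the diagonal.
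\end{proof}

\begin{corollary}\label{cor:continuum}
Every locally connected continuum which has an $n$-mean for some $n\geq2$ has the fixed point property. In particular, this holds for every locally connected continuum which is a topological semilattice.
\end{corollary}

\begin{proof}
By Remark~\ref{rmk:examples}, Hypothesis~\ref{hyp:mean} holds for any prime dividing $n$. A semilattice operation is a $2$-mean.
\end{proof}

By the same remark, Theorem~\ref{thm:fixed} contains the fixed point theorem for compact maps of nonempty convex subsets of Hausdorff topological vector spaces. The argument also applies to set-valued maps.

\begin{theorem}\label{thm:setvalued}
Let $X$ be a connected space satisfying Hypothesis~\ref{hyp:mean}, and let $K\subset X$ be compact. Let $F$ be a set-valued map from $X$ to $K$ with closed graph, whose values are acyclic over $\F_p$. Then $x\in F(x)$ for some $x$. This applies in particular when every $F(x)$ is a continuum closed under the mean.
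\end{theorem}

\begin{proof}
Let $\Gamma$ be the graph, with projections $\pi:\Gamma\to X$ and $\pi':\Gamma\to K$. It is acyclic, by Corollary~\ref{cor:vanishing}(c) and the Vietoris--Begle theorem. Given $d$, take $\phi$ as in Remark~\ref{rmk:variants}(ii). As before, $\str(\ell_*\pi'_*\phi)=1$, so there is $(x,y)\in\Gamma$ with $d(x,y)<2$. Lemma~\ref{lem:approximate} gives a fixed point. The last assertion follows from Corollary~\ref{cor:vanishing}(d).
\end{proof}

\begin{remark}\label{rmk:scope}
None of the assumptions of Corollary~\ref{cor:continuum} can be dropped. The dyadic solenoid is a continuum with the mean $(x+y)/2$, and its nontrivial translations have no fixed points. So local connectedness is needed. The line and the two-point space show that compactness and connectedness are needed. The circle, with the operation $(x,y)\mapsto x$, shows that symmetry is needed.

On the other hand, Theorem~\ref{thm:fixed} is not confined to locally contractible spaces. It applies to every connected, locally connected, completely metrizable abelian group of finite exponent $k$, since the sum of $k+1$ elements is a mean. For an example, take the group of measurable functions $[0,1]\to\Z/3$ with convergence in measure, and divide by the constants. The quotient has fundamental group $\Z/3$. Its countable power is a group of the above kind in which every nonempty open set contains an essential loop.
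\end{remark}

\section{The Index and Approximations for Fixed Points}\label{sec:index}

We now localize the trace of the preceding section to an open set.

\begin{hypothesis}\label{hyp:index}
The space $X$ satisfies Hypothesis~\ref{hyp:mean}, the set $U\subset X$ is open, and $T:\overline U\to X$ is a compact map without fixed points on $\partial U$.
\end{hypothesis}

Let $K_0$ be the closure of $T(\overline U)$, and let $P=(N,\ell,\phi)$ be a chain projection on a compact set $K\supset K_0$. Define a linear map $T_P:C_*(N)\to C_*(K_0)$ by
\[
T_P(\sigma)=\begin{cases}T_*\phi(\sigma),&A_\sigma\subset U,\\0,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:index}
Under Hypothesis~\ref{hyp:index} there is an element $\ind_p(T,U)\in\F_p$ such that, for every compact $K\supset K_0$,
\[
\str(\ell_*T_P)=\ind_p(T,U)
\]
for all sufficiently fine chain projections $P$ on $K$. It has the following properties.
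\begin{enumerate}
\item If $T$ is constant with value in $U$, then $\ind_p(T,U)=1$.
\item If $T$ has no fixed point, then $\ind_p(T,U)=0$.
\item If $U_1,U_2\subset U$ are disjoint open sets whose union contains all the fixed points, then $\ind_p(T,U)=\ind_p(T,U_1)+\ind_p(T,U_2)$.
\item If $(x,t)\mapsto T_t(x)$ is a compact map on $\overline U\times[0,1]$, and no $T_t$ has a fixed point on $\partial U$, then $\ind_p(T_0,U)=\ind_p(T_1,U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:approximate}, we can fix $d$ such that
\begin{equation}\label{eqn:inside}
x\in\overline U,\quad d(x,Tx)\leq10\quad\Longrightarrow\quad B_d(x,10)\subset U.
\end{equation}
Call a simplex \emph{active} if it has a vertex $v$ for which some $x\in\overline U$ satisfies $x,Tx\in B_d(v,5)$. In that case $B_d(v,5)\subset U$.

\emph{A comparison principle.} Let $\psi,\psi'$ and $h$ be linear maps of a simplicial chain complex, of degrees $0$, $0$ and $1$. Suppose that
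\begin{enumerate}
\item[($\alpha$)] $\psi'\sigma-\psi\sigma=\partial h\sigma+h\partial\sigma$ for each active $\sigma$;
\item[($\beta$)] an inactive $\sigma$ has coefficient zero in $\psi\sigma$, $\psi'\sigma$, $\partial h\sigma$ and $h\partial\sigma$.
\end{enumerate}
Then $\psi'-\psi$ and $\partial h+h\partial$ have the same diagonal entries. Since $\str(\partial h+h\partial)=0$, we get $\str\psi=\str\psi'$.

We use this three times. Each time, the four chains in ($\beta$) are obtained from chains carried within $d$-distance $2$ of every vertex of $\sigma$. One applies $T_*$, with the value zero when the carrier is not inside $U$, and then labellings which move points by less than $2$. If $\sigma$ occurs in such a chain, it is active, so ($\beta$) holds. If $\sigma$ is active, all these carriers lie in $U$ and nothing is replaced by zero. Then ($\alpha$) is the usual chain homotopy identity.

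\emph{Independence of the projection.} Let $d'$ be given by Theorem~\ref{thm:realization} for $K$ and $d$. Let $P=(N,\ell,\phi)$ be any $3d'$-small chain projection on $K$. Choose $d''\geq3d'$ so that $\ell$ maps each set $K\cap B_{d''}(x,2)$, $x\in K$, into a simplex. Let $P'=(N',\ell',\phi')$ be any $d''$-small chain projection on $K_0$. Then $\ell$ restricts to a simplicial map $s:N'\to N$, and the labellings $s\ell'$ and $\ell$ of $K_0$ are contiguous.

Realize $\{0\}\times N'$ by $\phi'$, and realize $\{1\}\times N'$ by $\phi s_*$ with carriers $A_{s(\sigma)}$. This realization is $d'$-small in $[0,1]\times N'$. It therefore extends to a $d$-small realization $\Phi$. Put $h\sigma=\ell'_*T_*\Phi([0,1]\times\sigma)$ if the carrier of $[0,1]\times\sigma$ lies in $U$, and $h\sigma=0$ otherwise. The comparison principle gives the first equality in
\[
\str(\ell'_*T_{P'})=\str(\ell'_*T_Ps_*)=\str(s_*\ell'_*T_P)=\str(\ell_*T_P).
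\]
The second equality is the cyclic property of the trace. The third is the comparison principle again, with $h$ equal to $T_P$ followed by the prism homotopy between $s\ell'$ and $\ell$.

Two projections such as $P$, possibly on different compact sets, can be compared with the same $P'$. This proves that the index is well defined. It also shows that the index is computed by every $3d'$-small projection on $K$, for any $d$ satisfying \eqref{eqn:inside}.

\emph{The properties.} For (1), take $K$ and $N$ to be a single point. For (2), Lemma~\ref{lem:approximate} lets us choose $d$ so that no simplex is active. For (3), apply that lemma with $\mathcal G=\{U_1,U_2\}$. The carrier of each active simplex then lies in exactly one of the two sets, and the trace splits accordingly.

For (4), let $K$ contain the image of the homotopy. The union of the graphs of the maps $T_t$ is closed in $X\times K$, so one $d$ satisfies \eqref{eqn:inside} for all $t$. Hence one projection $P$ computes all the indices. Let $A$ be the union of its carriers that lie in $U$. Since $A$ is compact, the labellings $\ell T_t$ and $\ell T_{t'}$ of $A$ are contiguous when $|t-t'|$ is small enough. Apply the comparison principle to their prism homotopy, calling a simplex active if it is active for $T_t$ or for $T_{t'}$. It follows that the index is locally constant in $t$.
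\end{proof}

A chain projection also determines a projected equation. For $z\in K$, let $\sigma(z)$ be the set of labels that occur in every neighborhood of $z$ in $K$. This is a simplex containing $\ell(z)$. Define
\[
\Pi_P(z)=A_{\sigma(z)}.
\]
Wherever $\ell$ is locally constant, $\Pi_P(z)$ is the single net point $\ell(z)$. Where several labels meet, it is the corresponding carrier.

\begin{corollary}\label{cor:Galerkin}
Assume Hypothesis~\ref{hyp:index} and $\ind_p(T,U)\neq0$. Let $K\supset K_0$ be compact, and let $V$ be an open set containing the fixed points of $T$. For all sufficiently fine chain projections $P$ on $K$, the projected equation
\[
x\in\Pi_P(Tx),\qquad x\in U,
\]
has a solution, and all its solutions lie in $V$.
\end{corollary}

\begin{proof}
Some simplex $\sigma$ with $A_\sigma\subset U$ occurs in $\ell_*T_P(\sigma)$. The pullback under $\ell T$ of the cochain dual to $\sigma$ is therefore nonzero in $C^*(A_\sigma)$. So there is $x\in A_\sigma$ such that $\ell T$ takes all the vertices of $\sigma$ as values in every neighborhood of $x$. Thus $\sigma\subset\sigma(Tx)$, and $x\in A_\sigma\subset\Pi_P(Tx)$.

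If $P$ is $d$-small, every solution satisfies $d(x,Tx)<2$. The second assertion follows from Lemma~\ref{lem:approximate}.
\end{proof}

\section{Operator Equations in Topological Vector Spaces}\label{sec:tvs}

Let $E$ be a real Hausdorff topological vector space. We do not assume that it is locally convex, admissible, metrizable or complete. It satisfies Hypothesis~\ref{hyp:mean} for every prime. For an open set $U\subset E$ and a compact map $T:\overline U\to E$ without fixed points on $\partial U$, we set
\[
\Deg(I-T,U)=\big(\ind_p(T,U)\big)_p\in\prod_p\F_p.
\]
We regard $\Z$ as a subring of this product, since an integer is determined by its residues.

\begin{theorem}\label{thm:degree}
The degree $\Deg$ satisfies properties (1)--(4) of Theorem~\ref{thm:index}. Each of its components can be computed by chain projections whose carriers lie in a finite dimensional subspace. If $E$ is locally convex, then $\Deg(I-T,U)$ is the Leray--Schauder degree $\deg(I-T,U,0)$.
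\end{theorem}

\begin{proof}
The first two assertions follow from Theorem~\ref{thm:index} and Remark~\ref{rmk:variants}(i).

In finite dimensions, properties (1)--(4) force $\ind_p$ to be the Brouwer degree modulo $p$. This is the usual uniqueness argument \cite{AW}, which does not depend on the group of values. Homotopy and additivity reduce the computation to invertible linear maps, and then to the identity and a reflection. The value for a reflection is $-1$, because two zeros of opposite orientation can be cancelled.

Suppose next that $T$ takes values in a finite dimensional subspace $E_0$. A chain projection in $E_0$ is also one in $E$. So $\ind_p(T,U)$ equals the index of the restriction of $T$ to $U\cap E_0$, computed in $E_0$.

Finally, if $E$ is locally convex, a Leray--Schauder projection and a linear homotopy deform $T$ to such a map, without fixed points on $\partial U$. The Brouwer degree of the resulting restriction is by definition $\deg(I-T,U,0)$ \cite{LS,Nag}.
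\end{proof}

In particular, consider the equation $x=T(x)+f$. If it has no solution on $\partial U$ and $\Deg(I-T-f,U)\neq0$, then it has a solution in $U$. By Corollary~\ref{cor:Galerkin}, it also has solvable finite dimensional projected equations whose solutions approach the solution set. We do not assert that the projected solutions are unique.

\begin{theorem}\label{thm:Borsuk}
Let $U\subset E$ be a symmetric open neighborhood of $0$. Let $T:\overline U\to E$ be a compact map such that $T(-x)=-T(x)$ and $T(x)\neq x$ for all $x\in\partial U$. Then $\ind_2(T,U)=1$. In particular, $T$ has a fixed point.
\end{theorem}

\begin{proof}
Choose a symmetric open neighborhood $B$ of $0$ with $\overline B\subset U$, and an even continuous function $\chi:E\to[0,1]$ which equals $0$ on $\overline B$ and $1$ outside $U$. The map
\[
S(x)=\tfrac12\chi(x)\big(T(x)-T(-x)\big)
\]
is compact and odd, and it agrees with $T$ on $\partial U$. The linear homotopy shows that $S$ and $T$ have the same index.

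Let $U'=\{x\in U:S(x)\notin\overline B\}$. This set is open, symmetric and disjoint from $B$, and it contains every nonzero fixed point of $S$. Since $S=0$ on $\overline B$,
\[
\ind_2(S,U)=1+\ind_2(S,U').
\]
The closure $K$ of $S(\overline{U'})$ is compact and symmetric, and it does not contain $0$. We can therefore compute the last index with a chain projection as in Remark~\ref{rmk:variants}(iii). The distinct simplices $\sigma$ and $-\sigma$ then give equal diagonal entries, so the trace is zero in $\F_2$.
\end{proof}

The last result says that, in any Hausdorff topological vector space, uniqueness of solutions implies that solutions persist under small changes of the data and depend continuously on them.

\begin{theorem}\label{thm:domain}
Let $U\subset E$ be open, and let $T:U\to E$ be continuous and compact on some neighborhood of each point. If $I-T$ is injective, then it is a homeomorphism of $U$ onto an open subset of $E$.
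\end{theorem}

\begin{proof}
Put $F=I-T$. We must show that $F$ is open at each point. After translations, we may assume that the point is $0$ and that $T(0)=0$. Let $B$ be any balanced open neighborhood of $0$ such that $\overline B\subset U$ and $T(\overline B)$ lies in a compact set $K$. For $x\in\overline B$ and $t\in[0,1]$, set
\[
T_t(x)=T\Big(\frac{x}{1+t}\Big)-T\Big(\frac{-tx}{1+t}\Big).
\]
This classical homotopy takes values in the compact set $K-K$, and
\[
x-T_t(x)=F\Big(\frac{x}{1+t}\Big)-F\Big(\frac{-tx}{1+t}\Big)\neq0\qquad\text{for }x\neq0.
\]
We have $T_0=T$, and $T_1$ is odd. Theorems~\ref{thm:index} and~\ref{thm:Borsuk} give $\ind_2(T,B)=1$.

The point $0$ is not in the closure of $F(\partial B)$. Otherwise there would be a net $x_\alpha\in\partial B$ with $x_\alpha-Tx_\alpha\to0$. By compactness of $K$, a subnet would converge to a zero of $F$ on $\partial B$, contradicting injectivity. Let $V$ be a balanced neighborhood of $0$ which misses $F(\partial B)$. For $f\in V$, the homotopy $T+tf$ has no fixed point on $\partial B$. Hence $\ind_2(T+f,B)=1$, and $f\in F(B)$. So $F(B)\supset V$, as required.
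\end{proof}

\section{Conclusions and Future Perspectives}\label{sec:future}

In a Banach space, the Leray--Schauder projection does two jobs. It approximates operators by finite dimensional ones, and it transfers the existence of solutions from finite dimensions. The first can be impossible without local convexity. We have shown that the second can still be carried out on chains, under Hypothesis~\ref{hyp:mean} alone. This gives the fixed point property for locally connected continua with a mean. In every Hausdorff topological vector space it gives a degree, Borsuk's theorem and invariance of domain for compact perturbations of the identity.

Our method leaves three questions unanswered. First, the projections depend on the prime, and we have not proved that $\Deg$ lies in $\Z$ when the space is not locally convex. Second, the proof of Theorem~\ref{thm:vanishing} needs a cyclic symmetry. It would be of interest to know which other identities for a continuous idempotent operation force the fixed point property on locally connected continua. Third, we have given no bound on the size of the chains $\phi(\sigma)$. Such bounds, for instance in terms of the covering numbers of $K$ in a quasi-Banach space, would be needed before the projected equations could be used in computations of the kind proposed in \cite{Zap}.

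\end{document}
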